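\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}

\title{A Symmetry Argument for the Failure of\\ Lloyd's k-Means Algorithm in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lloyd's k-means algorithm can be unable to leave its initialization when the data are noisy and high-dimensional. Silva-S\'anchez and Lederman proved this for a two-class Gaussian Mixture Model (GMM): a given sample changes clusters with probability at most $\rho^{d/4}$, where $d$ is the dimension and $\rho<1$ is explicit, so that for large $d$ almost all partitions are fixed points. We give a shorter proof, based on one pointwise comparison of a Gaussian density with a symmetric function. Under the same hypotheses and with the same $\rho$, it yields the stronger bound $\frac12\rho^{d/2}$.
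\end{abstract}

\section{Introduction}

Lloyd's algorithm \cite{lloyd} is the standard method for k-means clustering. It alternates between averaging each cluster and moving each sample to the nearest average, and it stops at a partition in which no sample moves. In high dimensions such fixed points can be abundant and uninformative. Dhillon, Guan and Kogan \cite{dgk} reported that spherical k-means stalls on small clusters of text data. Slonim, Aharoni and Crammer \cite{sac} described noisy problems in which random partitions are local minima for Lloyd's algorithm.

Silva-S\'anchez and Lederman \cite{ssl} quantified the effect in a two-class GMM. Their main theorem \cite[Section 2.3]{ssl} states that, above an explicit noise level, a given sample is reassigned with probability at most $\rho^{d/4}$. They deduce that almost all partitions of $n$ samples are fixed points once $d$ is of order $n^3$ \cite[Sections 2.4--2.6]{ssl}.

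Their proof treats the distances from the sample to the two centers separately. Each is compared with a chi-squared variable by stochastic dominance. The two are decoupled by the Cauchy--Schwarz inequality inside a Chernoff bound, whose parameter is optimized and then checked against the domains of two moment generating functions. Uniformity in the cluster sizes is obtained by differentiating $\rho$. The only other proof we know, by Lederman et al.\ \cite{lscmbb}, starts from the exact law of each distance and uses the same chi-squared tail estimate.

Here we treat the two distances together. Informally, if the displacements of the sample from the two centers had equal variances, each would be the longer one with probability $1/2$. Making the variances equal in the exponent of their joint density can only increase the density on the event that the sample moves. The probability of that event is therefore at most half of a Gaussian integral, and $\rho$ appears as the squared ratio of a geometric mean to an arithmetic mean. None of the steps in the previous paragraph is needed. We retain from \cite{ssl,lscmbb} the elementary computation of the two variances and the passage from samples to partitions by counting, and we prove both below.

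Section \ref{sec:analysis} contains the results, Section \ref{sec:numerical} compares the bounds in an example, and Section \ref{sec:conclusions} concludes. Appendix \ref{sec:prelim} lists the textbook facts we use, and Appendix \ref{sec:proofs} contains the deferred proofs. Appendix \ref{sec:additional} matches our constants with those of \cite{ssl}. It also shows that the same argument reduces the dimension needed for almost all partitions to be fixed points from order $n^3$ to order $n\log n$.

\section{Analytical Apparatus}\label{sec:analysis}

\subsection{The Comparison of Two Gaussian Norms}

We call random vectors $U,V\in\mathbb{R}^d$ a \emph{Gaussian pair with parameters $(a,b,c)$} if the coordinate pairs $(U_1,V_1),\dots,(U_d,V_d)$ are i.i.d.\ centered Gaussian vectors with positive definite covariance matrix $\left(\begin{smallmatrix}a&c\\c&b\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:swap}
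Let $U,V$ be a Gaussian pair with parameters $(a,b,c)$, where $a<b$, and let $m=(a+b)/2$. Then
\begin{equation}\label{eq:swap}
\Pr\left(\|V\|\le\|U\|\right)\;\le\;\frac12\left(\frac{ab-c^2}{m^2-c^2}\right)^{d/2}\;\le\;\frac12\left(\frac{4ab}{(a+b)^2}\right)^{d/2}.
\end{equation}
\end{lemma}

The proof, in Appendix \ref{sec:proof:swap}, replaces $a$ and $b$ by $m$ in the exponent of the density and integrates.

\begin{remark}[Antecedents]
The replacement is an exponential change of measure, the classical device behind Chernoff's bound \cite{chernoff}. Here symmetry selects the new measure, so there is no parameter to tune. The comparison of two correlated normal variances goes back to Pitman \cite{pitman} and Morgan \cite{morgan}, whose test uses the correlation between the sum and the difference of the variables. The first ratio in \eqref{eq:swap} is one minus the square of that correlation. We claim no priority for the inequality itself.
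\end{remark}

\subsection{The Displacements from the Cluster Centers}\label{sec:model}

We use the model of \cite{ssl}. The samples are
\[
x_i=\mu^\star_{z_i}+\xi_i\in\mathbb{R}^d,\qquad i=1,\dots,n,
\]
where the true centers $\mu_1^\star,\mu_2^\star\sim N(0,\tau^2I_d)$ and the noise vectors $\xi_i\sim N(0,\sigma^2I_d)$ are all independent, and $\sigma,\tau>0$. The true labels $z_i\in\{1,2\}$ are arbitrary.

Fix a sample $j$ and a partition of the indices into the current cluster $S_C\ni j$ and the other cluster $S_T$. Denote their sizes by $s_C,s_T\ge2$ and the averages of their samples by $\mu_C,\mu_T$. We treat the labels and the partition as deterministic. If they are random and independent of the centers and the noise, our probability bounds follow by conditioning.

Let $p_C$ and $p_T$ be the fractions of $S_C$ and $S_T$ whose true label differs from $z_j$. The variances in the next lemma appear in \cite[Section 3.1]{lscmbb}, and their extreme values in \cite[Section 2.2]{ssl}. We compute them in Appendix \ref{sec:proof:var}.

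\begin{lemma}\label{lem:var}
The vectors $U=x_j-\mu_C$ and $V=x_j-\mu_T$ form a Gaussian pair, with
\begin{equation}\label{eq:ab}
a=\sigma^2\left(1-\frac1{s_C}\right)+2\tau^2p_C^2,\qquad
b=\sigma^2\left(1+\frac1{s_T}\right)+2\tau^2p_T^2 .
\end{equation}
\end{lemma}

\subsection{The Reassignment of a Single Sample}

We state the main theorem in terms of upper bounds on the cluster sizes, so that it is uniform over partitions from the outset.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:model}, let $s\ge s_C$ and $t\ge s_T$ be real numbers, and suppose that
\begin{equation}\label{eq:noise}
\sigma>\frac{\sqrt2\,\tau\,(s-1)}{\sqrt{s^2/t+s}} .
\end{equation}
Define
\begin{equation}\label{eq:rho}
A=\sigma^2\left(1-\frac1s\right)+2\tau^2\left(1-\frac1s\right)^2,\qquad
B=\sigma^2\left(1+\frac1t\right),\qquad
\rho=\frac{4AB}{(A+B)^2}.
\end{equation}
Then $0<\rho<1$, and for every $d\ge1$,
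\begin{equation}\label{eq:main}
\Pr\left(\|x_j-\mu_T\|\le\|x_j-\mu_C\|\right)\;\le\;\tfrac12\,\rho^{d/2}\;\le\;\rho^{d/4}.
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{eq:noise} says that $\sigma^2(1/s+1/t)>2\tau^2(1-1/s)^2$, that is, $A<B$. Since $j\in S_C$, we have $p_C\le1-1/s_C\le1-1/s$. Hence \eqref{eq:ab} gives
\[
0<a\le A<B\le b .
\]
The quantity $\frac{4ab}{(a+b)^2}=1-\bigl(\frac{1-a/b}{1+a/b}\bigr)^2$ increases from $0$ to $1$ as $a/b$ does. Since $0<a/b\le A/B<1$, it is at most $\rho$, and $0<\rho<1$. Now apply Lemma \ref{lem:swap}.
\end{proof}

The choice $s=s_C$, $t=s_T$ gives the main theorem of \cite{ssl}, with the same noise threshold and the same $\rho$ (see Appendix \ref{sec:constants} for the expanded form printed there).

\subsection{Reassignment in Typical Partitions}

Given $q>0$, call a partition \emph{typical} if both cluster sizes are at least $2$ and differ from $n/2$ by less than $q\sqrt n/2$. For the rest of Section \ref{sec:analysis} we use the parameters of \cite[Section 2.4]{ssl}: $\tau=1$, $\beta>1$, and
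\begin{equation}\label{eq:typical}
s=t=\frac{n+q\sqrt n}{2},\qquad
\sigma=\beta\,\frac{s-1}{\sqrt s}=\beta\,\frac{n+q\sqrt n-2}{\sqrt2\sqrt{n+q\sqrt n}} .
\end{equation}
We write $\rho_q$ for the resulting value of $\rho$ in \eqref{eq:rho}.

\begin{corollary}\label{cor:typical}
In a given typical partition, a given sample is reassigned with probability at most $\frac12\rho_q^{d/2}$. The partition fails to be a fixed point with probability at most $\frac n2\rho_q^{d/2}$.
\end{corollary}

\begin{proof}
Both sizes are at most $s$, and \eqref{eq:noise} reads $\beta>1$. Thus Theorem \ref{thm:main} applies to every sample. The second claim follows by summing over the $n$ samples.
\end{proof}

\subsection{The Algorithm Stops at Almost Every Partition}

As in \cite{ssl}, we count the $2^n$ assignments of the samples to two labeled clusters. Let $F$ be the number of these that are fixed points.

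\begin{corollary}\label{cor:all}
Under \eqref{eq:typical}, all typical partitions are simultaneously fixed points with probability at least $1-2^{n-1}n\rho_q^{d/2}$. If in addition $0<\delta<1$,
\begin{equation}\label{eq:qn}
q>\sqrt{2\log(4/\delta)}\qquad\text{and}\qquad n>2(q^2+2)+2\sqrt{q^4+4q^2},
\end{equation}
then
\begin{equation}\label{eq:all}
\Pr\left(F<(1-\delta)2^n\right)\le\min\left\{2^{n-1},\,1/\delta\right\}\,n\,\rho_q^{d/2}.
\end{equation}
\end{corollary}

The proof is a first moment count, given in Appendix \ref{sec:proof:all}. The first claim implies the main result on Lloyd's algorithm in \cite{lscmbb}. For $0<\varepsilon<1$, the right side of \eqref{eq:all} is less than $\varepsilon$ whenever
\[
d>\frac{4\left(\log(n/\varepsilon)+n\log2\right)}{\log(1/\rho_q)},
\]
which is the conclusion of \cite[Section 2.6]{ssl}.

\section{Numerical Illustration}\label{sec:numerical}

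Take $n=40$ and $s_C=s_T=s=t=20$, the sizes used in the experiments of \cite{ssl}, with $\tau=1$ and $\sigma^2=40$. Then $A=39.805$, $B=42$ and $\log(1/\rho)\approx7.20\times10^{-4}$. The table gives the dimension at which each bound on the reassignment probability of one sample falls to $0.01$. The entries are evaluations of the formulas; no simulation is involved.

\begin{center}
\begin{tabular}{lr}
\toprule
Bound & Approximate dimension\\
\midrule
$\rho^{d/4}$, from \cite{ssl,lscmbb} & $25{,}600$\\
$\frac12\rho^{d/2}$, from Theorem \ref{thm:main} & $10{,}900$\\
Theorem \ref{thm:cov} in the appendix & $1{,}620$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion and Conclusions}\label{sec:conclusions}

The failure of Lloyd's algorithm in this model rests on two facts. First, a sample contributes to its own cluster center, so at high noise its displacement from that center has the smaller variance. Second, in a Gaussian pair the vector of smaller variance is the shorter one, except with exponentially small probability.

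The dependence between the two displacements, which \cite{ssl} removes at the cost of half of the exponent, turns out to be helpful: a nonzero covariance only lowers the first bound in \eqref{eq:swap}. The displacements share the term $x_j$ and are in fact strongly correlated, which accounts for the further gain in Appendix \ref{sec:cov}. Our argument relies on the Gaussian form of the density, and we have not addressed other noise distributions.

\appendix

\section{Preliminaries}\label{sec:prelim}

One step of Lloyd's algorithm computes the average of each cluster and assigns each sample to the nearest average. A \emph{fixed point} is a partition into nonempty clusters that this step leaves unchanged. The event in \eqref{eq:main} includes ties, so our results hold for any tie-breaking rule.

Besides Markov's inequality and the union bound, we use two standard facts. Theorem \ref{thm:main} needs only the first.

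\begin{fact}[Gaussian Integral]\label{fact:gauss}
If $M$ is a positive definite $2\times2$ matrix, then $\int_{\mathbb{R}^2}e^{-y^\top My/2}\,dy=2\pi/\sqrt{\det M}$.
\end{fact}

\begin{fact}[Hoeffding's Inequality for Fair Coins]\label{fact:hoeffding}
For $q>0$, the subsets of $\{1,\dots,n\}$ whose size differs from $n/2$ by at least $q\sqrt n/2$ make up a fraction at most $2e^{-q^2/2}$ of all subsets.
\end{fact}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:swap}}\label{sec:proof:swap}

Let $D=ab-c^2>0$. The density of $(U,V)$ is
\[
f(u,v)=\frac{1}{(2\pi\sqrt D)^{d}}\exp\left(-\frac{b\|u\|^2+a\|v\|^2-2c\langle u,v\rangle}{2D}\right).
\]
Let $g$ be the same expression with $b\|u\|^2+a\|v\|^2$ replaced by $m\|u\|^2+m\|v\|^2$, and with $D$ unchanged. The replacement subtracts $\frac{b-a}{2}\left(\|u\|^2-\|v\|^2\right)$ from the numerator, so $f\le g$ on the set $E=\{\|v\|\le\|u\|\}$. Since $g(u,v)=g(v,u)$, the set $E$ carries exactly half of the integral of $g$.

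That integral factors over the $d$ coordinates. By Fact \ref{fact:gauss} with $M=\frac1D\left(\begin{smallmatrix}m&-c\\-c&m\end{smallmatrix}\right)$, which is positive definite because $m^2\ge ab>c^2$,
\[
\int_Ef\;\le\;\int_Eg\;=\;\frac12\int g\;=\;\frac12\,(D\det M)^{-d/2}\;=\;\frac12\left(\frac{ab-c^2}{m^2-c^2}\right)^{d/2}.
\]
Finally, $\frac{ab-c^2}{m^2-c^2}\le\frac{ab}{m^2}$ because $ab\le m^2$. \qed

\subsection{Proof of Lemma \ref{lem:var}}\label{sec:proof:var}

For weights $w_1,\dots,w_n$ with sum zero,
\[
\sum_iw_ix_i=\sum_iw_i\xi_i+\Bigl(\sum_{i:\,z_i\ne z_j}w_i\Bigr)\bigl(\mu^\star_{3-z_j}-\mu^\star_{z_j}\bigr),
\]
so each coordinate of this vector has variance
\begin{equation}\label{eq:contrast}
\sigma^2\sum_iw_i^2+2\tau^2\Bigl(\sum_{i:\,z_i\ne z_j}w_i\Bigr)^2 .
\end{equation}
The weight vectors of $U$ and $V$ are $\mathbf 1_{\{j\}}-\mathbf 1_{S_C}/s_C$ and $\mathbf 1_{\{j\}}-\mathbf 1_{S_T}/s_T$. Their squared norms are $1-1/s_C$ and $1+1/s_T$, and their sums over $\{i:z_i\ne z_j\}$ are $-p_C$ and $-p_T$. This gives \eqref{eq:ab}.

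The pairs $(U_k,V_k)$ are i.i.d.\ and centered Gaussian, each being the same linear function of the $k$-th coordinates of the centers and the noise. Since $s_C\ge2$, the two weight vectors are linearly independent, so \eqref{eq:contrast} shows that the covariance matrix is positive definite. \qed

\subsection{Proof of Corollary \ref{cor:all}}\label{sec:proof:all}

Let $N$ be the number of typical partitions that are not fixed points. By Corollary \ref{cor:typical}, $\mathbb{E}N\le2^{n-1}n\rho_q^{d/2}$. The first claim follows from $\Pr(N\ge1)\le\mathbb{E}N$.

The second condition in \eqref{eq:qn} says that $\sqrt n>q+\sqrt{q^2+4}$, so $n/2-q\sqrt n/2=\frac12\sqrt n(\sqrt n-q)>2$. Thus every partition whose sizes differ from $n/2$ by less than $q\sqrt n/2$ is typical. By Fact \ref{fact:hoeffding} and the first condition, at most $\delta2^{n-1}$ partitions are not typical. Hence $F<(1-\delta)2^n$ forces the integer $N$ to exceed $\delta2^{n-1}$, so that $N\ge\max\{1,\delta2^{n-1}\}$. Markov's inequality gives \eqref{eq:all}. \qed

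\section{Additional Analysis}\label{sec:additional}

\subsection{The Expanded Forms of $\rho$}\label{sec:constants}

We have $s^2A=(s-1)\left(s(\sigma^2+2\tau^2)-2\tau^2\right)$ and $tB=\sigma^2(t+1)$. Multiplying the numerator and denominator of $\rho$ by $s^4t^2$ gives
\[
\rho=\frac{4\sigma^2(s-1)s^2t(t+1)\left(s(\sigma^2+2\tau^2)-2\tau^2\right)}
{\left(s^2\left(\sigma^2+2(\sigma^2+\tau^2)t\right)-s(\sigma^2+4\tau^2)t+2\tau^2t\right)^2}.
\]
At $s=s_C$, $t=s_T$ this is the constant of \cite[Section 2.3]{ssl}. For $\tau=1$ and $t=s$ it becomes
\[
\rho=\frac{\sigma^2(2s-2)(2s)(2s+2)\left(2s(\sigma^2+2)-4\right)}{\left(\sigma^2(2s)^2+(2s-2)^2\right)^2}.
\]
At $2s=n+q\sqrt n$ this is the constant of \cite[Section 2.4]{ssl}.

\subsection{Keeping the Covariance: Dimension of Order $n\log n$}\label{sec:cov}

Nothing above depends on this subsection. It records what is gained by using the first bound in \eqref{eq:swap} in place of the second.

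\begin{theorem}\label{thm:cov}
In the setting of Section \ref{sec:model}, suppose that $s_C,s_T\le s$ and $\sigma=\beta\tau(s-1)/\sqrt s$ with $\beta>1$. Let $\gamma=(1-\beta^{-2})^2/(1+\beta^{-2})$. Then
\[
\Pr\left(\|x_j-\mu_T\|\le\|x_j-\mu_C\|\right)\le\frac12\exp\left(-\frac{\gamma d}{2(n+3)}\right).
\]
Consequently, under \eqref{eq:typical} and \eqref{eq:qn}, we have $\Pr\left(F<(1-\delta)2^n\right)<\varepsilon$ whenever
\[
d>\frac{2(n+3)}{\gamma}\log\frac{n}{\delta\varepsilon}.
\]
\end{theorem}

\begin{proof}
Let $\kappa=1/s_C+1/s_T\ge2/s$ and $L=\sigma^2\kappa+2\tau^2p_T^2$. Then
\[
2\tau^2p_C^2\le2\tau^2\left(1-\frac1s\right)^2=\frac{2\sigma^2}{\beta^2s}\le\beta^{-2}L .
\]
By \eqref{eq:ab}, and by \eqref{eq:contrast} applied to $V-U=\mu_C-\mu_T$,
\begin{align*}
b-a&=L-2\tau^2p_C^2\ge(1-\beta^{-2})L>0,\\
a+b-2c&=\sigma^2\kappa+2\tau^2(p_C-p_T)^2\le(1+\beta^{-2})L .
\end{align*}
The ratio $(1+1/s_T)/\kappa=s_C(s_T+1)/n$ is at least $1$ and at most $(n+1)^2/(4n)\le(n+3)/4$. Comparing $b$ with $L$ term by term, we obtain $a+b+2c\le4b\le(n+3)L$. Therefore
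\[
\frac{ab-c^2}{m^2-c^2}=1-\frac{(b-a)^2}{(a+b-2c)(a+b+2c)}\le1-\frac{\gamma}{n+3}\le e^{-\gamma/(n+3)},
\]
and Lemma \ref{lem:swap} gives the first claim. The count in Appendix \ref{sec:proof:all} now yields \eqref{eq:all} with $e^{-\gamma/(n+3)}$ in place of $\rho_q$, which gives the second.
\end{proof}

\end{document}
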